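# The Batch Size Needed to Optimize Macro-Averaged Metrics in Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohri and Zhong (2026) optimize multi-label metrics over a hypothesis set through a sequence of training runs, each minimizing a per-example loss. For macro-averaged metrics, their reduction assumes that the labels can be trained independently. We determine how far such reductions can go without this assumption, even when each run may minimize an arbitrary loss on mini-batches. With $l$ labels, batches of size $\beta l$, and a number of adaptive runs anywhere between quasi-polynomial and subexponential in $l$, the minimax regret for macro-$F_1$ and macro-Jaccard tends to exactly $(1-\sqrt\beta)^2$. More precisely, if the best hypothesis has value $v$, the best value that can be guaranteed is $\min\{v,\beta v/(1-v)\}$. The worst case involves very rare labels, and we quantify this dependence. If all label frequencies are at least $\pi$, for sufficiently small $\pi$, then constant regret with batch size $2\le b\le l/16$ takes $\exp(\Theta(\min\{l,(l/b)\log\log(1/\pi)\}))$ runs.

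## 1 Introduction

Macro-averaged metrics give every label the same weight, which makes them a standard choice when some labels are rare. Macro-$F_1$ and macro-Jaccard are both averages of $l$ ratios, one for each label. The predictors they evaluate usually share most of their parameters across labels.

Mohri and Zhong (2026) seek guarantees for such metrics relative to the best member of a hypothesis set $\mathcal H$. For a single ratio, such as micro-$F_1$, they minimize a cost-sensitive loss with one parameter $\lambda$ and search over $\lambda$. With exact minimization, this works for every $\mathcal H$. For macro-averages, they assume that each label's scoring function can be optimized independently, so that the problem splits into $l$ single ratios (their Section 3.1). This assumption need not hold for a network with a shared backbone, the setting of their deep-learning experiments.

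Can a better choice of losses remove the assumption? A learner has two natural resources. It can use more training runs, choosing each loss in light of the earlier results. It can also use losses that couple the examples of a mini-batch, as sigmoidF1 does (Bénédict et al., 2022). Batches of size $l$ suffice, because $l$ ratios can be put over a common denominator of degree $l$. We show that this batch size is asymptotically necessary, and we find exactly what is lost below it.

**Our Contributions.**

1. In Section 3, we state the main result: with batch size $b=\beta l$, the minimax regret tends to $(1-\sqrt\beta)^2$ (Theorem 1).
2. In Section 4, we prove the lower bound for arbitrary batch losses and adaptive, randomized learners (Theorem 2). In particular, $T$ runs leave a regret close to $1$ unless $b\ln(eT)=\Omega(l)$. For per-example losses and polynomially many runs, this holds already at inverse-polynomial label frequencies (Corollary 3).
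3. In Section 5, we give a deterministic, non-adaptive algorithm that matches the lower bound for every value of the optimum (Theorem 7).
4. In Section 5.3, we determine how the number of runs depends on the batch size and the smallest label frequency, up to a constant factor in the exponent (Corollary 9).

Related work is discussed in Appendix A.

**Novelty of Our Techniques.** On our hard instances, the risk of a batch loss is a polynomial of degree $b$ in the false-positive rates. Near a hidden hypothesis with random rates, this polynomial is governed by monomials that involve few labels. A compression argument bounds how many of those labels the hidden hypothesis predicts well, and this yields the sharp constant. The algorithm truncates the common denominator at degree $b$. The resulting ratio never overestimates the metric, and it is accurate for every hypothesis whose total loss over the labels is slightly below $b$.

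## 2 Preliminaries

Let $\mathcal X$ be the input space, $\mathcal Y=\{+1,-1\}^l$ and $[l]=\{1,\dots,l\}$. A hypothesis $h$ maps an input $x$ to a score vector $h(x)\in\mathbb R^l$ and predicts its signs. Examples are drawn from a distribution $\mathcal D$ with label frequencies $\pi_k=\mathbb P(y_k=+1)>0$. We write $\mathrm{TP}_k$, $\mathrm{FP}_k$ and $\mathrm{FN}_k$ for the probabilities of a true positive, a false positive and a false negative on label $k$.

**Batch Losses.** A *batch loss of size $b$* is a measurable function $\mathsf L\colon(\mathbb R^l\times\mathcal Y)^b\to\mathbb R$. Its risk is
$$
\mathcal E_{\mathsf L}(h)=\mathbb E\big[\mathsf L\big((h(x^1),y^1),\dots,(h(x^b),y^b)\big)\big],
$$
where the examples are drawn independently from $\mathcal D$. We do not require convexity, continuity or additivity over labels. All cost-sensitive losses and comp-sum surrogates of Mohri and Zhong have size $1$.

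**Learners.** In a *run*, the learner submits a batch loss and receives a minimizer of its risk over $\mathcal H$. A *$(b,T)$-learner* knows $\mathcal D$ and accesses $\mathcal H$ through at most $T$ runs with losses of size $b$. It may be adaptive and randomized, and its computation is unrestricted. It outputs one of the returned hypotheses or a mixture of them. The confusion probabilities of a mixture are the corresponding averages.

We consider sets $\mathcal H$ for which the requested minimizers exist. Guarantees must hold whichever minimizer is returned. Taking $\mathcal D$ to be an empirical distribution turns our upper bounds into guarantees for the empirical metric.

## 3 Problem Formulation

### 3.1 Macro-Averaged Metrics

Fix $a\in[1/2,1]$ and define
$$
F_k(h)=\frac{\mathrm{TP}_k}{\mathrm{TP}_k+a(\mathrm{FP}_k+\mathrm{FN}_k)},\qquad
\widetilde{\mathcal L}(h)=\frac1l\sum_{k=1}^lF_k(h),\qquad
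\widetilde{\mathcal L}^*(\mathcal H)=\sup_{h\in\mathcal H}\widetilde{\mathcal L}(h).
$$
The choice $a=1/2$ gives macro-$F_1$, and $a=1$ gives macro-Jaccard. For $B\subseteq[l]$, let $F_B=\sum_{k\in B}F_k$. We use the normalized statistics
$$
r_k=\frac{\mathrm{TP}_k}{\pi_k},\qquad s_k=\frac{(1-a)\mathrm{FN}_k}{\pi_k},\qquad f_k=\frac{a\,\mathrm{FP}_k}{\pi_k},\qquad g_k=1-s_k+f_k .
$$
They satisfy $0\le s_k\le1/2$, $0\le r_k\le1-2s_k$ and $1/2\le g_k\le1/\pi_k$. Hence
$$
F_k=\frac{r_k}{g_k}\qquad\text{and}\qquad\frac{s_k+f_k}{g_k}\le1-F_k. \tag{1}
$$

Each of $r_k,s_k,f_k$ is the expectation of a per-example loss. Therefore every polynomial of degree at most $b$ in these statistics is the risk of a batch loss of size $b$: in each monomial, evaluate each factor on a different example.

### 3.2 Minimax Regret

The *regret* of an output $\hat h$ is $\widetilde{\mathcal L}^*(\mathcal H)-\widetilde{\mathcal L}(\hat h)$. Let $\mathcal R(l,b,T)$ be the infimum over $(b,T)$-learners of the worst-case expected regret. The worst case is taken over $\mathcal D$, $\mathcal H$ and the choice of minimizers.

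**Theorem 1 (Minimax regret).** *There is an absolute constant $C_0$ such that the following holds. Let $l\to\infty$ with $b/l\to\beta\in[0,1]$ and $l^{C_0\ln l}\le T\le e^{o(l)}$. Then*
$$
\mathcal R(l,b,T)\longrightarrow\big(1-\sqrt\beta\big)^2 .
$$
*For macro-Jaccard, the same holds for $l^3\le T\le e^{o(l)}$.*

The proof, in Appendix B, combines two finer results. For $\beta>0$, let
$$
\Gamma_\beta(v)=\min\Big\{v,\ \frac{\beta v}{1-v}\Big\},\qquad\Gamma_\beta(1)=1 .
$$
Theorems 2 and 7 show that $\Gamma_\beta(v)$ is asymptotically the best value a learner can guarantee when the optimum is $v$. Thus an optimum $v\in(0,1)$ is attainable exactly when $\beta\ge1-v$. In words, the batch needs one example for each label's worth of metric that the best hypothesis loses.

## 4 Lower Bounds

### 4.1 Hard Instances

For $\pi\in(0,1/2]$, define $\mathcal D_\pi$ as follows. An input is a pair $(i,\xi)\in\{0,\dots,l\}\times[0,1]$, with $\xi$ uniform and independent of $i$. With probability $\pi$, we have $i=0$ and all labels are positive. Otherwise $i$ is uniform on $[l]$ and all labels are negative.

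Let $M=a(1-\pi)/(l\pi)$. For $f\in[0,M]^l$, the hypothesis $h_f$ gives label $k$ the score $+1$ if $i=0$, or if $i=k$ and $\xi<f_k/M$. It gives the score $-1$ otherwise. Then $\mathrm{FN}_k=0$ and $a\,\mathrm{FP}_k/\pi=f_k$, so
$$
\widetilde{\mathcal L}(h_f)=\frac1l\sum_{k=1}^l\frac1{1+f_k}. \tag{2}
$$
The law of $(h_f(x),y)$ is supported on a fixed finite set and is affine in $f$. Hence the risk of any batch loss of size $b$ is a polynomial in $f$ of total degree at most $b$.

Our hypothesis set consists of all $h_f$ of small value, together with one hidden hypothesis of large value.

### 4.2 Main Lower Bound

**Theorem 2 (Lower bound).** *Fix $v\in(0,1)$, $\beta\in(0,1-v)$ and $\epsilon\in(0,1)$. There are $c,C>0$ such that the following holds for all large $l$. Let $b,d,T$ be positive integers and $\pi>0$, with*
$$
bd\le\beta l,\qquad T\le e^{cl},\qquad\ln(1/\pi)\ge C\,b\,T^{1/d}\ln(lT).
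$$
*Then there are a random hypothesis set $\mathcal H$ and a rule for choosing minimizers such that, under $\mathcal D_\pi$, every $(b,T)$-learner satisfies, with probability at least $1-\epsilon$,*
$$
\widetilde{\mathcal L}^*(\mathcal H)\ge v-\epsilon\qquad\text{and}\qquad\widetilde{\mathcal L}(\hat h)\le\frac{\beta v}{1-v}+\epsilon .
$$

The choice $d=1$ gives the sharp constant in Theorem 1. Larger values of $d$ allow more frequent labels.

**Corollary 3.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all large $l$. If $b\ln(eT)\le cl$ and $\pi\le(lT)^{-Cb}$, then every $(b,T)$-learner has worst-case expected regret at least $1-\epsilon$ under $\mathcal D_\pi$.*

Both proofs are in Appendix C. With $b=1$, the corollary applies to the grid-search and binary-search algorithms of Mohri and Zhong. It also applies to every variant with other surrogates, label weights, or a separate $\lambda$ for each label. No such variant can remove their independence assumption with subexponentially many runs.

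### 4.3 Scope

The hard sets can be made *symmetric* and *complete* in the sense of Mohri and Zhong. To do so, add all modifications of the hypotheses at a single input. Then $\{h(x):h\in\mathcal H\}=\mathbb R^l$ for every $x$. No risk changes, because the input distribution has no atoms.

The lower bounds concern reductions to loss minimization that are valid for every $\mathcal H$. They do not cover methods that exploit a particular architecture, train additional parameters jointly with $h$, or assemble a predictor from different networks for different labels. They also do not cover changes of the loss within a run, such as the moving-average heuristic of Mohri and Zhong.

## 5 Algorithms for Macro-Averaged Metrics

All proofs for this section are in Appendix D.

### 5.1 Certificates

A *certificate* for $B\subseteq[l]$ is a pair $(N,Z)$ of polynomials of degree at most $b$ in the statistics $r_k,s_k,f_k$ such that every hypothesis $h$ satisfies
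$$
Z(h)\ge0\qquad\text{and}\qquad N(h)\le Z(h)\,F_B(h).
$$
Its *value* at $h$ is $N(h)/Z(h)$, defined when $Z(h)>0$. A certificate is a single ratio, so it can be optimized by the parametric method of Dinkelbach (1967), as in Mohri and Zhong.

> **Algorithm 1.** *Input:* a list of certificates.
> 1. For each certificate $(N,Z)$ and each $\lambda\in\{0,\dots,l-1\}$, make one run with risk $\lambda Z-N$.
> 2. Output the returned hypothesis $\hat h$ with the largest $\widetilde{\mathcal L}$.

**Lemma 4.** *If a listed certificate has value $u$ at some $h\in\mathcal H$, then $\widetilde{\mathcal L}(\hat h)\ge(u-1)/l$.*

### 5.2 Truncating the Common Denominator

Write $f^A=\prod_{k\in A}f_k$. For the Jaccard index we have $s_k=0$, so the common denominator of $F_B$ is $\prod_{k\in B}(1+f_k)=\sum_{A\subseteq B}f^A$. We truncate the numerator and the denominator at degree $b$:
$$
Z=\sum_{A\subseteq B,\ |A|\le b}f^A,\qquad\qquad N=\sum_{A\subseteq B,\ |A|<b}f^A\sum_{k\in B\setminus A}r_k. \tag{3}
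$$

**Lemma 5 (Jaccard).** *For $a=1$, the pair (3) is a certificate for $B$. If $\sum_{k\in B}(1-F_k(h))\le b-t$ with $t\ge0$, then its value at $h$ is at least $(1-e^{-2t^2/l})F_B(h)$.*

The corresponding batch loss can be evaluated in $O(l)$ operations per example. Assign the $j$-th factor of each monomial, in label order, to the $j$-th example. Then run a dynamic program over the labels, recording the number of factors used and whether a factor $r_k$ has appeared.

For $F_1$, the factors $1-s_k+f_k$ contain negative terms, and the proof of Lemma 5 fails. We instead replace the coefficient $\prod_{k\in B\setminus A}(1-s_k)$ of $f^A$ by a nonnegative polynomial of lower degree. The cost in degree is about $\sum_k s_k/g_k$, which is exactly what (1) leaves available.

**Lemma 6 (General case).** *Let $a\in[1/2,1]$, and let $l$ exceed an absolute constant. For every $b$ and $B\subseteq[l]$, there is a list of $l^{O(\log l)}$ certificates for $B$ with the following property. If $\sum_{k\in B}(1-F_k(h))\le b-l^{0.95}$, then one of them has value at least $F_B(h)-2l^{0.95}$ at $h$.*

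We run Algorithm 1 with these certificates for all cyclic intervals $B$ of $[l]$.

**Theorem 7 (Upper bound).** *Let $l$ exceed an absolute constant and let $\beta=b/l\le1$. There is a deterministic, non-adaptive learner with $l^{O(\log l)}$ runs whose output $\hat h\in\mathcal H$ satisfies, for every $\mathcal D$ and $\mathcal H$,*
$$
\widetilde{\mathcal L}(\hat h)\ \ge\ \Gamma_\beta\big(\widetilde{\mathcal L}^*(\mathcal H)\big)-\frac{5}{\beta\,l^{0.05}} .
$$
*For macro-Jaccard, $l^3$ runs suffice.*

We have not optimized the error term.

### 5.3 Trading Runs for Batch Size

In Theorem 2, the labels become rarer as the number of runs grows. This is unavoidable, because a learner with enough runs can guess the magnitudes of the denominators.

**Theorem 8.** *Let $b\ge2$ and $\epsilon\in(0,1)$, and suppose that $\pi_k\ge\pi$ for all $k$. Then regret at most $\epsilon$ can be guaranteed for every $\mathcal H$ with at most*
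$$
\min\Big\{\Big(2+\frac b\epsilon\ln\frac2\pi\Big)^{\lceil l/\lfloor b/2\rfloor\rceil},\ \Big(3+\frac2\epsilon\ln\frac2\epsilon\Big)^{l}\Big\}
$$
*non-adaptive runs.*

Theorem 2 shows that both exponents have the right order. Let $T^*(l,b,\pi)$ be the least number of runs that guarantees expected regret at most $1/4$ for every $\mathcal H$, whenever all label frequencies are at least $\pi$.

**Corollary 9.** *For large $l$, $2\le b\le l/16$ and $\ln(1/\pi)\ge l^3$,*
$$
\ln T^*(l,b,\pi)=\Theta\Big(\min\Big\{l,\ \frac lb\,\ln\ln\frac1\pi\Big\}\Big).
$$

## 6 Conclusion

Over an arbitrary hypothesis set, micro- and macro-averaging need very different resources. A micro-averaged metric can be optimized with per-example losses and a number of runs that depends only on the accuracy. For macro-$F_1$ and macro-Jaccard, a distribution-free guarantee of vanishing regret with subexponentially many runs needs batches of size $(1-o(1))l$. Batches of size $\beta l$ leave regret $(1-\sqrt\beta)^2+o(1)$.

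Two questions remain open. The first is the exact trade-off when label frequencies are only polynomially small and $b$ grows with $l$. The second is whether the losses of Section 5 have smooth, low-variance relaxations that are useful for gradient training.

## Appendix A. Related Work

**Single ratios and independent labels.** Parambath et al. (2014), Narasimhan et al. (2024) and Mao et al. (2025) reduce linear-fractional metrics to cost-sensitive learning. Koyejo et al. (2015), Kotłowski and Dembczyński (2016) and Kotłowski et al. (2026) treat macro-averages label by label, using estimates of conditional probabilities. The closest work is Mohri and Zhong (2026), whose best-in-class objective we adopt. Our proofs do not use their results.

**Sums of ratios.** Narasimhan et al. (2019) give heuristics for sums of ratios of classification rates. Celis et al. (2019) handle several ratios through many linearly constrained subproblems. Schultheis et al. (2024) study macro-averages in which a prediction budget couples the labels.

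Passing to a common denominator is a standard device, and its high degree motivates alternative methods in polynomial optimization (Bugarin et al., 2016). The identity behind Theorem 8 is a variant of the quadratic transform (Shen and Yu, 2018).

**Batch losses and lower bounds.** Mini-batch objectives for non-decomposable metrics appear in Kar et al. (2014), Berman et al. (2018) and Bénédict et al. (2022). Zhang (2026a,b) bounds a different resource, the prediction dimension of convex surrogates for instance-wise metrics. We know of no earlier bound that relates batch size, number of runs and number of labels.

**Tools.** Step 1 in Appendix C.1 is a higher-moment version of the isolation argument of Mulmuley et al. (1987). Step 2 adapts the idea behind sampling lemmas and stable compression bounds (Gärtner and Welzl, 2001; Bousquet et al., 2020; Campi and Garatti, 2023). We prove the forms that we need.

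## Appendix B. Deferred Proofs for Section 3

*Proof of Theorem 1.* Let $\beta\in(0,1]$. For $\delta=1-v>0$,
$$
v-\frac{\beta v}{1-v}=1+\beta-\delta-\frac\beta\delta\le(1-\sqrt\beta)^2,
$$
with equality at $\delta=\sqrt\beta$. Thus $\max_v\,(v-\Gamma_\beta(v))=(1-\sqrt\beta)^2$. Theorem 7, applied with batch size $\min\{b,l\}$, gives $\limsup\mathcal R\le(1-\sqrt\beta)^2$. For $\beta=0$ this bound is trivial.

For the lower bound, let $\beta<1$ and fix $\beta'\in(\beta,1)$. Apply Theorem 2 with $\beta'$, $v=1-\sqrt{\beta'}$, $d=1$ and a sufficiently small $\pi$. Regret is always at least $-1$, so its expectation over the random $\mathcal H$ is at least
$$
(1-\epsilon)\big((1-\sqrt{\beta'})^2-2\epsilon\big)-\epsilon .
$$
Some fixed $\mathcal H$ gives at least this expected regret. Now let $\epsilon\to0$ and $\beta'\to\beta$. For $\beta=1$, a singleton $\mathcal H$ shows that $\mathcal R\ge0$. ∎

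## Appendix C. Deferred Proofs for Section 4

We use two classical inequalities for a real polynomial $p$ of degree at most $b$ in $l$ variables. Let $\|p\|$ denote the supremum of $|p|$ on $[0,1]^l$.

- Markov's inequality for polynomials gives $\|\partial_kp\|\le2b^2\|p\|$ for each $k$.
- Brudnyi and Ganzburg (1973) give $\|p\|\le(4l/|E|)^b\sup_E|p|$ for every measurable $E\subseteq[0,1]^l$ of volume $|E|>0$.

Iterating the first shows that every coefficient of $p$ has modulus at most $(2b^2)^b\|p\|$. Suppose that some coefficient has modulus $m>0$, and let $u$ be uniform on $[0,1]^l$. Applying the second inequality to $E=\{|p|\le t\}$ gives
$$
\mathbb P\big(|p(u)|\le t\big)\le8lb^2\,(t/m)^{1/b}. \tag{4}
$$

### C.1 Hiding a Hypothesis from One Run

Under the assumptions of Theorem 2, set
$$
\gamma=\frac{\beta v}{1-v},\qquad\tau=\frac{\epsilon(1-v)}4,\qquad C=\frac{36}{\tau^2},\qquad\Delta=9b\ln(lT),\qquad W=\frac12\ln M .
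$$
Since $M\ge1/(4l\pi)$, the assumption on $\pi$ gives $W\ge\frac14\ln(1/\pi)$. Therefore
$$
W\ge\Delta\,T^{1/d}/\tau^2 . \tag{5}
$$
Define the set of poor hypotheses by
$$
K=\big\{f\in[0,M]^l:\ \widetilde{\mathcal L}(h_f)\le\gamma+\epsilon\big\}.
$$
By (2), $K$ is compact and convex, and it is nonempty for large $l$.

The hidden point $f^*$ is built from independent choices. A set $S$ contains each label with probability $1-v$. Each $w_k$ is uniform on $[W,2W]$, and each $u_k$ is uniform on $[0,1]$. Put
$$
f^*_k=\begin{cases}u_ke^{w_k}/l,&k\in S,\\ u_k/l,&k\notin S.\end{cases}
$$
Then $f^*\in[0,M]^l$, and $h_{f^*}$ is nearly perfect on the labels outside $S$.

**Lemma 10.** *There is $c>0$, depending only on $v,\beta,\epsilon$, such that the following holds for large $l$. Every polynomial $P$ of degree at most $b$ that is nonnegative on $K$ satisfies*
$$
\mathbb P\big(P(f^*)<0\big)\le\frac\tau T+e^{-2cl}+\frac9{lT}.
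$$

*Proof.* We may assume that $P\ne0$. Write $P(f)=\sum_\alpha c_\alpha(lf)^\alpha$, summing over the monomials with $c_\alpha\ne0$. Give the monomial $\alpha$ the weight
$$
\omega_S(\alpha)=\ln|c_\alpha|+\sum_{k\in S}\alpha_kw_k,
$$
and let $\Phi$ be the largest weight. Call $\alpha$ *heavy* if $\omega_S(\alpha)\ge\Phi-\Delta$. Let $U=U(S)$ be the set of labels that occur in some heavy monomial. This set depends on $S$ and $w$, but not on $u$.

**Step 1: few labels of $S$ occur in heavy monomials.** Fix $S$ and a tuple $(k_1,\dots,k_d)$ of distinct elements of $S$. Let $\Phi_0$ be the largest weight of a monomial containing none of these labels. For $i\ge1$, let $\Phi_i$ be the largest weight of a monomial containing $k_i$ and none of $k_{i+1},\dots,k_d$. Call the tuple *tight* if all these maxima exist and $\Phi_i\in[\Phi_0-\Delta,\Phi_0]$ for every $i\ge1$.

Condition on the $w_k$ outside the tuple, which determine $\Phi_0$, and reveal $w_{k_1},\dots,w_{k_d}$ in order. The value $\Phi_i$ does not depend on the variables revealed after $w_{k_i}$, and it increases in $w_{k_i}$ with slope at least $1$. Hence the tuple is tight with probability at most $(\Delta/W)^d$. The expected number of tight tuples is therefore at most $(l\Delta/W)^d$.

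Now suppose that $|U\cap S|\ge bd+\tau l$. Let $\alpha^0$ be a monomial of weight $\Phi$. For $i=1,\dots,d$, choose a label $k_i\in U\cap S$ that occurs in none of $\alpha^0,\dots,\alpha^{i-1}$, and then fix a heavy monomial $\alpha^i$ containing $k_i$. Each monomial contains at most $b$ labels, so each $k_i$ can be chosen in at least $\tau l$ ways.

Every resulting tuple is tight, because $\Phi_0=\Phi$ and $\Phi_i\ge\omega_S(\alpha^i)\ge\Phi-\Delta$. So there are at least $(\tau l)^d$ tight tuples. Comparing with the expectation, and using (5) and $bd\le\beta l$, we obtain
$$
\mathbb P\big(|U\cap S|\ge(\beta+\tau)l\big)\le\Big(\frac\Delta{\tau W}\Big)^d\le\frac\tau T. \tag{6}
$$

**Step 2: few labels outside $S$ occur in heavy monomials.** Fix $w$ and $\theta\in(0,1)$. Obtain $S'$ by deleting each element of $S$ independently with probability $\theta$. Given $S'$, each label outside $S'$ lies outside $S$ independently with probability $1/\chi$, where $\chi=1+\theta(1-v)/v$.

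Let $E$ be the event that $U(S')$ contains no deleted label. Then $\mathbb P(E\mid S')=\chi^{-|U(S')\setminus S'|}$, so
$$
\mathbb E\big[\mathbf 1_E\,\chi^{|U(S')\setminus S'|}\big]=1 .
$$

Let $E'$ be the event that $U(S)$ contains no deleted label. Then $\mathbb P(E'\mid S)=(1-\theta)^{|U\cap S|}$. On $E'$, passing from $S$ to $S'$ preserves the weights of the heavy monomials and increases no other weight. Hence $U(S')=U(S)$, the event $E$ holds, and $U(S')\setminus S'=U\setminus S$. It follows that
$$
\mathbb E\big[(1-\theta)^{|U\cap S|}\,\chi^{|U\setminus S|}\big]\le1 .
$$
Consequently,
$$
\mathbb P\big(|U\cap S|\le(\beta+\tau)l\ \text{ and }\ |U\setminus S|\ge(\gamma+\epsilon/2)l\big)\le e^{l\varphi(\theta)}, \tag{7}
$$
where
$$
\varphi(\theta)=-(\beta+\tau)\ln(1-\theta)-(\gamma+\epsilon/2)\ln\Big(1+\theta\,\frac{1-v}v\Big).
$$
We have $\varphi(0)=0$ and $\varphi'(0)=\tau-\epsilon(1-v)/(2v)<0$. Fix $\theta$ with $\varphi(\theta)<0$, and set $c=-\varphi(\theta)/2$.

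**Step 3: a poor hypothesis has almost the same risk.** Define $f'\in[0,M]^l$ by $f'_k=f^*_k$ for $k\in U$ and $f'_k=l$ for $k\notin U$.

Except with probability $l^3e^{-W}\le1/(lT)$, all $u_k$ are at least $l^2e^{-W}$. In that case $f'_k\ge l$ for every $k\notin U\setminus S$. If the events in (6) and (7) also fail, then
$$
\widetilde{\mathcal L}(h_{f'})\le\frac{|U\setminus S|}l+\frac1l\le\gamma+\epsilon .
$$
Thus $f'\in K$ and $P(f')\ge0$.

The heavy terms of $P$ have the same values at $f^*$ and $f'$. Every other term has modulus at most $l^{2b}e^{\Phi-\Delta}$ at both points. There are at most $(l+1)^b\le l^{2b}$ terms, so
$$
|P(f^*)-P(f')|\le l^{5b}e^{\Phi-\Delta}.
$$
If $P(f^*)<0\le P(f')$, this forces $|P(f^*)|\le l^{5b}e^{\Phi-\Delta}$.

Given $S$ and $w$, the value $P(f^*)$ is a polynomial in $u$ with a coefficient of modulus $e^\Phi$. By (4) and $b\le l$, the event $|P(f^*)|\le l^{5b}e^{\Phi-\Delta}$ has probability at most $8l^8e^{-\Delta/b}\le8/(lT)$. Adding the four failure probabilities proves the lemma. ∎

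### C.2 Proof of Theorem 2

Let $\mathcal H=\{h_f:f\in K\}\cup\{h_{f^*}\}$. Given a loss with risk polynomial $Q$, return $h_{f^*}$ if $Q(f^*)<\min_KQ$. Otherwise return $h_f$ for the lexicographically first minimizer $f$ of $Q$ on $K$. This rule always returns a minimizer over $\mathcal H$.

Fix the learner's randomness, and consider its execution when every answer is taken from $K$. The risks $Q_1,\dots,Q_T$ in this execution do not depend on $f^*$. The real execution is identical unless $Q_t(f^*)<\min_KQ_t$ for some $t$. Apply Lemma 10 to each polynomial $Q_t-\min_KQ_t$. The executions differ with probability at most $\tau+e^{-cl}+9/l$.

When they agree, all returned hypotheses come from $K$. Any mixture of them has the confusion probabilities of some $h_f$ with $f\in K$, because $K$ is convex. Hence $\widetilde{\mathcal L}(\hat h)\le\gamma+\epsilon$.

Finally, $\widetilde{\mathcal L}(h_{f^*})\ge(1-|S|/l)/(1+1/l)$, which is at least $v-\epsilon$ with probability $1-o(1)$. Since $\tau\le\epsilon/4$, the total failure probability is at most $\epsilon$ for large $l$. ∎

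### C.3 Proof of Corollary 3

Let $\eta=\epsilon/6$. Apply Theorem 2 with accuracy $\eta$, $v=1-\eta$, $\beta=\eta^2$ and $d=\lfloor\ln(eT)\rfloor$. Then $T^{1/d}\le e$, so its assumptions hold when $c$ is small enough and $C$ is large enough.

The regret is at least $1-4\eta$ with probability at least $1-\eta$, and it is always at least $-1$. Its expectation is therefore at least $1-6\eta$. ∎

## Appendix D. Deferred Proofs for Section 5

### D.1 Proof of Lemma 4

We may assume that $u>0$. Since $u\le l$, there is $\lambda\in\{0,\dots,l-1\}$ with $u-1\le\lambda<u$. The risk $\lambda Z-N$ is negative at $h$, so it is negative at the returned minimizer $h'$. Hence
$$
\lambda Z(h')<N(h')\le Z(h')\,l\,\widetilde{\mathcal L}(h').
$$
This implies $Z(h')>0$ and $l\,\widetilde{\mathcal L}(h')>\lambda\ge u-1$. ∎

### D.2 Proof of Lemma 5

Let $Z_k$ be the sum of $f^A$ over $A\subseteq B\setminus\{k\}$ with $|A|<b$, so that $N=\sum_{k\in B}r_kZ_k$. For each such $A$, both $f^A$ and $f^{A\cup\{k\}}$ appear in $Z$. Thus $Z\ge(1+f_k)Z_k$, which gives $N\le ZF_B$.

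Now let $A$ contain each $k\in B$ independently with probability $f_k/g_k$. Since $1\le Z\le\prod_{k\in B}g_k$,
$$
\frac NZ\ \ge\ \sum_{k\in B}F_k\,\mathbb P\big(|A\setminus\{k\}|<b\big)\ \ge\ F_B\,\mathbb P(|A|<b).
$$
By (1), $\mathbb E|A|\le b-t$. Hoeffding's inequality gives $\mathbb P(|A|\ge b)\le e^{-2t^2/l}$. ∎

### D.3 Proof of Lemma 6

Let $\Psi(t)=\frac12(e^{2t}-1-2t)$ and $t_i(s)=\sum_{j\ge i}s^j/j$, so that $t_1(s)=-\ln(1-s)$. The degree of our certificates is controlled by the following inequality.

**Lemma 11.** *For $0\le s\le1/2$, we have $\sum_{i\ge1}\Psi(t_i(s))\le s/(1-s)$.*

*Proof.* Call the sum $G(s)$. It is a power series with nonnegative coefficients and no terms below $s^2$, so $G(s)\le4s^2G(1/2)$.

For $i\ge2$ we have $t_i(1/2)\le2^{-i}$. Also $\Psi(t)\le t^2e^{2t}\le2t^2$ on $[0,1/4]$. Hence
$$
G(1/2)\le\Psi(\ln2)+2\sum_{i\ge2}4^{-i}=\tfrac32-\ln2+\tfrac16<1 .
$$
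Finally, $4s^2\le s/(1-s)$ because $4s(1-s)\le1$. ∎

**Construction.** Let $I=\lceil\log_2l\rceil$. The parameters are an integer $m\in[1,2l]$ and, for each $i\le I$, an integer $z_i\in[0,l]$ and an even integer $n_i\in[l^{0.9},2l]$. We keep the choices that satisfy
$$
m+\sum_{i\le I}i\,n_i+2I\le b. \tag{8}
$$
There are at most $(2l)^{2I+1}$ of them. For $A\subseteq B$, define
$$
Y_i(A)=\sum_{k\in B\setminus A}\frac{s_k^i}i-z_i,\qquad\qquad V_A=\prod_{i\le I}\Big(1-\frac{Y_i(A)}{n_i}\Big)^{n_i},
$$
$$
\psi_A=\sum_{k\in B\setminus A}r_k\sum_{i=0}^{I-1}s_k^i\ -\ l^{-0.6}\sum_{i\le I}Y_i(A)^2 .
$$
Then set
$$
Z=\sum_{|A|\le m}f^AV_A,\qquad N_0=\sum_{|A|<m}f^AV_A\psi_A,\qquad N=N_0-l^{0.95}Z .
$$
By (8), $N$ and $Z$ have degree at most $b$. Since every $n_i$ is even, $V_A\ge0$ and $Z\ge0$.

Let $R_A=\sum_{k\in B\setminus A}r_k/(1-s_k)$, whose terms lie in $[0,1]$. Because $s_k^I\le1/l$, the first sum in $\psi_A$ lies between $R_A-1$ and $R_A$. All implied constants below are absolute.

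**Each pair is a certificate.** Call $A$ *central* if $|Y_i(A)|\le l^{0.8}$ for all $i$. If $A$ is not central, then $\psi_A\le0$. If $A$ is central and $k\in B\setminus A$, then $n_i-Y_i(A)=n_i(1+O(l^{-0.1}))$, and
$$
\ln\frac{V_{A\cup\{k\}}}{V_A}=\sum_{i\le I}n_i\ln\Big(1+\frac{s_k^i/i}{n_i-Y_i(A)}\Big)=-\ln(1-s_k)+O(l^{-0.1}).
$$
Therefore $V_A+f_kV_{A\cup\{k\}}\ge(1-O(l^{-0.1}))\,V_A\,g_k/(1-s_k)$, which gives
$$
f^AV_A\,\frac{r_k}{1-s_k}\le\big(1+O(l^{-0.1})\big)\,F_k\,\big(f^AV_A+f^{A\cup\{k\}}V_{A\cup\{k\}}\big).
$$
For fixed $k$, sum over the central sets $A\not\ni k$ with $|A|<m$. The terms in the last parenthesis are distinct terms of $Z$. Summing over $k$ and using $\psi_A\le R_A$, we get
$$
N_0\le\big(1+O(l^{-0.1})\big)F_BZ\le(F_B+l^{0.95})Z .
$$
Hence $N\le F_BZ$.

**Choice of parameters.** Fix $h$ with $\sum_{k\in B}(1-F_k)\le b-l^{0.95}$. Let $A$ contain each $k\in B$ independently with probability $f_k/g_k$. Let $q_k=(1-s_k)/g_k$ be the complementary probability. Then $\mathbb ER_A=F_B$. Define
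$$
m=\big\lceil\mathbb E|A|+l^{0.7}\big\rceil,\qquad z_i=\Big\lceil\sum_{k\in B}\frac{q_ks_k^i}i\Big\rceil,\qquad\delta_i=\sum_{k\in B}q_k\big[\Psi(t_i(s_k))-\Psi(t_{i+1}(s_k))\big],
$$
and let $n_i$ be the least even integer that is at least $\delta_i+l^{0.9}$. Summation by parts and Lemma 11 give
$$
\sum_{i\le I}i\,\delta_i\le\sum_{k\in B}q_k\sum_{i\ge1}\Psi(t_i(s_k))\le\sum_{k\in B}\frac{s_k}{g_k}.
$$
The parameters therefore lie in the permitted ranges. The left side of (8) is at most $\sum_{k\in B}(f_k+s_k)/g_k+O(I^2l^{0.9})$. By (1), this is at most $b$ for large $l$.

**A change of measure.** We have
$$
\mathbb P(A)=\frac{f^A\prod_{k\in B\setminus A}(1-s_k)}{\prod_{k\in B}g_k},\qquad\quad\prod_{k\in B\setminus A}\frac1{1-s_k}=\exp\Big(\sum_{i\le I}(Y_i+z_i)+\rho_A\Big),
$$
where $\rho_A=\sum_{k\in B\setminus A}t_{I+1}(s_k)\in[0,1]$. Hence $f^AV_A=\kappa\,\mathbb P(A)\,\Theta_A$ for a constant $\kappa>0$ that does not depend on $A$, where
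$$
\Theta_A=e^{\rho_A}\prod_{i\le I}\vartheta(Y_i/n_i)^{n_i},\qquad\vartheta(t)=|1-t|\,e^t .
$$
The function $\vartheta$ satisfies three elementary bounds:

- $\vartheta(t)\le1$ for $t\le1$;
- $\vartheta(t)\le e^{2t-2}$ for $t\ge1$;
- $\vartheta(t)\ge e^{-t^2}$ for $|t|\le1/2$.

The first two give
$$
\Theta_A\le e\,(1+\Xi_A),\qquad\text{where}\quad\Xi_A=\sum_{\emptyset\ne J\subseteq[I]}\exp\Big(2\sum_{i\in J}(Y_i-n_i)\Big). \tag{9}
$$

To bound $\mathbb E\,\Xi_A$, fix $J$ and let $\zeta_k=\sum_{i\in J}s_k^i/i$. By the choice of $z_i$,
$$
\sum_{i\in J}Y_i\le\sum_{k\in B}\zeta_k\big(\mathbf 1_{k\notin A}-q_k\big).
$$
Independence and $\ln(1+x)\le x$ then give
$$
\ln\mathbb E\exp\Big(2\sum_{i\in J}Y_i\Big)\le2\sum_{k\in B}q_k\Psi(\zeta_k).
$$
Build $\zeta_k$ by adding its terms in decreasing order of $i$. The term $s_k^i/i$ is added to a partial sum of at most $t_{i+1}(s_k)$. By convexity, it raises $\Psi$ by at most $\Psi(t_i(s_k))-\Psi(t_{i+1}(s_k))$. Thus $\sum_kq_k\Psi(\zeta_k)\le\sum_{i\in J}\delta_i$. Since $n_i\ge\delta_i+l^{0.9}$,
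$$
\mathbb E\,\Xi_A\le2^I\exp(-2l^{0.9}). \tag{10}
$$

**The value at $h$.** Let $\mathcal G$ be the event that $|A|<m$, that $R_A\ge F_B-l^{0.7}$, and that $|Y_i|\le l^{0.7}$ for all $i$. Each of these variables is, up to a constant, a sum of at most $l$ independent terms in $[0,1]$. Also $|\mathbb EY_i|\le1$. For large $l$, Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le\exp(-l^{0.4})$.

Hoeffding's inequality also shows that, with probability at least $1/2$, the event $\mathcal G$ holds and $|Y_i|\le l^{0.6}$ for all $i$. In that case the third bound on $\vartheta$ gives $\Theta_A\ge\exp(-Il^{0.3})$. Therefore
$$
\mu:=\mathbb E[\Theta_A\mathbf 1_{\mathcal G}]\ge\tfrac12\exp(-Il^{0.3}).
$$
By (9) and (10), for large $l$,
$$
\mathbb E[\Theta_A\mathbf 1_{\mathcal G^c}]\le e\big(\exp(-l^{0.4})+2^I\exp(-2l^{0.9})\big)\le\mu/l^2 .
$$

Let $\lambda=F_B-l^{0.95}$. On $\mathcal G$ we have $\psi_A\ge F_B-l^{0.7}-1-Il^{0.8}\ge\lambda+1$. For every $A$ we have $|Y_i|\le l$, so $|\psi_A|+|\lambda|\le l^2$. Hence $Z\ge\kappa\mu>0$, and
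$$
N_0-\lambda Z=\kappa\,\mathbb E\big[\Theta_A\big(\psi_A\mathbf 1_{|A|<m}-\lambda\mathbf 1_{|A|\le m}\big)\big]\ge\kappa\big(\mu-l^2\cdot\mu/l^2\big)=0 .
$$
Thus $N/Z\ge\lambda-l^{0.95}=F_B-2l^{0.95}$. ∎

### D.4 Proof of Theorem 7

There are at most $l^2$ cyclic intervals, and each certificate uses $l$ runs. This gives the stated numbers of runs. We may assume that $b\ge2l^{0.95}$, since the claim is trivial otherwise.

Fix $h\in\mathcal H$ and let $v=\widetilde{\mathcal L}(h)$. Set
$$
n=\min\Big\{l,\ \Big\lfloor\frac{b-l^{0.95}}{1-v}\Big\rfloor\Big\},
$$
with $n=l$ if $v=1$. The average of $F_B(h)$ over the $l$ cyclic shifts of an interval of length $n$ is $nv$. So some interval $B$ satisfies $F_B(h)\ge nv$, and therefore
$$
\sum_{k\in B}(1-F_k(h))\le n(1-v)\le b-l^{0.95}.
$$
By Lemma 6, a listed certificate has value at least $nv-2l^{0.95}$ at $h$. For macro-Jaccard, Lemma 5 with $t=l^{0.95}$ gives the same conclusion.

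The definition of $n$ gives $nv/l\ge(1-l^{-0.05}/\beta)\,\Gamma_\beta(v)-1/l$. By Lemma 4,
$$
\widetilde{\mathcal L}(\hat h)\ge\Gamma_\beta(v)-\frac{l^{-0.05}}\beta-2l^{-0.05}-\frac2l\ge\Gamma_\beta(v)-\frac5{\beta\,l^{0.05}} .
$$
Take the supremum over $h$, using the continuity of $\Gamma_\beta$. ∎

### D.5 Proof of Theorem 8

Let $n=\lfloor b/2\rfloor$, and split the labels into $\lceil l/n\rceil$ blocks $B_j$ of size at most $n$. Both $G_j=\prod_{k\in B_j}g_k$ and $N_j=G_jF_{B_j}$ are polynomials of degree at most $n$. For any numbers $c_j\ge0$, the polynomial
$$
Q=\sum_jN_j\,(2c_j-c_j^2G_j)=\sum_jF_{B_j}\big(1-(1-c_jG_j)^2\big)
$$
has degree at most $b$ and satisfies $Q\le l\,\widetilde{\mathcal L}$.

We have $1/G_j\in[\pi^n,2^n]$. Cover this interval by a geometric grid of ratio $1+\epsilon$, which needs at most $2+(b/\epsilon)\ln(2/\pi)$ points. Make one run with risk $-Q$ for each assignment of grid points to the $c_j$, and output the best hypothesis returned.

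For any $h\in\mathcal H$, some assignment has $|1-c_jG_j(h)|\le\epsilon$ for all $j$. That run returns $h'$ with
$$
l\,\widetilde{\mathcal L}(h')\ge Q(h')\ge Q(h)\ge l\big(\widetilde{\mathcal L}(h)-\epsilon\big).
$$
This proves the first bound.

For the second, use singleton blocks, and let the grid consist of $0$ and a geometric grid covering $[\epsilon,2]$. A label with $g_k(h)>1/\epsilon$ has $F_k(h)<\epsilon$, so choosing $c_k=0$ loses at most $\epsilon$ on it. The other labels are handled as before. ∎

### D.6 Proof of Corollary 9

The upper bound is Theorem 8 with $\epsilon=1/4$, since $b\le\ln(1/\pi)$.

For the lower bound, apply Theorem 2 with $v=3/4$, $\beta=1/16$, $\epsilon=1/20$ and
$$
d=\Big\lfloor\frac l{16b}\Big\rfloor\ge\frac l{32b},\qquad T=\big\lfloor\min\{e^{cl},\ (\ln(1/\pi))^{d/4}\}\big\rfloor .
$$
Since $\ln(1/\pi)\ge l^3$, for large $l$ we have
$$
C\,b\,T^{1/d}\ln(lT)\le O(l^2)\,(\ln(1/\pi))^{1/4}\le\ln(1/\pi).
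$$
So the assumptions of Theorem 2 hold. Every $(b,T)$-learner then has worst-case expected regret at least $\frac{19}{20}\big(\frac9{16}-\frac1{10}\big)-\frac1{20}>\frac14$. Hence $T^*(l,b,\pi)>T$. ∎
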